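# Solving the Denotation Equations for Polymorphic Refinement Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct way to justify semantic subtyping is to let each refinement type denote a set of values, and to let a polymorphic type denote the values that behave correctly at each of its syntactic instances. With impredicative instantiation these equations are circular and non-monotone. We solve them for λRF, the terminating core calculus of Borkowski, Vazou and Jhala (2022). The extensional solutions, those that respect observational equivalence, correspond one-to-one to the pointwise definable ω-models of second-order arithmetic. There are continuum many. Each gives a sound implication oracle, and no sound oracle contains two of these oracles. Second-order arithmetic cannot prove that a solution exists. ZFC, if consistent, does not decide whether the Girard-style semantics over all extensional candidates is a solution.

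## 1 Introduction

A refinement type such as Int{ν : 1 ≤ ν} describes a set of values. Semantic subtyping rests on this reading: an implication is valid in an environment when it holds for all values that the environment describes. In a monomorphic calculus, the set D(t) described by t is defined by recursion on t [12]. For a polymorphic type, the rule for type application suggests one more clause:

> u ∈ D(∀α.t) iff u[s] evaluates into D(t[s/α]) for every closed type s. (∗)

This is no longer a recursion, since s may contain ∀α.t. Nor is it a monotone inductive definition, since function types use D negatively.

Borkowski, Vazou and Jhala [1] combine semantic subtyping, existential types and polymorphism in the calculus λRF. They set denotations aside, because an inductive encoding would need a negative occurrence, and they axiomatize implication instead. Other accounts of polymorphic refinements [3, 5, 9] follow Girard and let α range over semantic candidates. Neither route says whether the direct equations can be satisfied. They might be paradoxical, or they might determine a unique semantics that is merely awkward to encode.

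We show that neither is the case. Throughout, λRF means the calculus of [1], which has unrestricted instantiation at each kind and no recursion. A solution is *extensional* if its sets are closed under observational equivalence. We make four contributions.

**1. Classification.** The equations have solutions. In any solution, the denoted sets of integers form an ω-model of second-order arithmetic, Z₂. This gives a bijection between extensional solutions and the ω-models in which every set is definable without parameters. The inverse computes the candidate semantics inside the model (§6).

**2. Ambiguity.** Every solution gives a sound oracle that meets the implication axioms of [1] on well-formed judgments. All solutions agree on types without type quantifiers. A single outermost quantifier, of either kind, already separates continuum many solutions. Combining the oracles of any two distinct extensional solutions produces a closed program of type Bool{ν : false} (§7.1, §7.2).

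**3. Strength.** Z₂ does not prove that a solution exists, even with all true arithmetical sentences as extra axioms. These include normalization for System F. No solution is hyperarithmetical (§7.3).

**4. Independence.** The semantics over *all* extensional candidates satisfies (∗) exactly when every nonempty analytical class of sets has an analytical member. If ZFC is consistent, it does not decide this (§7.4).

## 2 Overview

We first restate the problem in terms of candidates (§4). Given a collection 𝒞 of candidates, types can be interpreted by ordinary recursion, with type variables ranging over 𝒞. A solution amounts to a collection that consists of exactly the sets that closed types denote over it.

### 2.1 Why Are the Equations Hard?

**Impredicativity at Base Kind.** Without refinements there is an obvious solution: each type denotes all of its closed values. In λRF, however, the type

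> ∃n:Int. ∃_:P. Int{ν : ν = n}

has base kind for every type P. It denotes the set of n for which P is inhabited. So even a base-kinded quantifier ranges over sets defined by arbitrarily complex types.

**Comprehension.** Inhabitation can express every formula of second-order arithmetic, although λRF has no addition (§6.1). The type above then provides full comprehension. A solution must contain enough sets to satisfy comprehension, and so few that each has a name. For sets of integers, this suggests pointwise definable models.

### 2.2 From Integers to All Types

The main difficulty is the star kind. Function types, polymorphic types and star-kinded variables cannot be refined, so there is no evident way to denote a given set of polymorphic values. Three steps get around this.

**Naming.** For each unrefined type τ, a refinement type expresses "n is the Gödel number of a value equivalent to x". It does so by describing a logical relation between codes and values (§6.2).

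**Singletons.** The type τ is isomorphic to τ° = ∀β.(τ → β) → 𝟙 → β, where 𝟙 is a unit type. The last argument carries no data, but it can carry a precondition. This lets a type denote a single equivalence class of τ° (§6.3).

**Invariance.** Types cannot distinguish isomorphic candidates. Hence it suffices to denote one isomorphic copy of each (§6.4).

**Proof Landscape.** All three steps rest on parametricity for the unrefined calculus λF (§5). Together they show that quantification over candidates collapses to quantification over types, provided that every available set of integers has a name (Lemma 6.6). Both directions of the classification follow from that lemma.

## 3 Language

We recall λRF from [1].

### 3.1 Syntax

**Terms and Types.**

> e ::= c | x | λx.e | Λα:k.e | e e | e[t] | let x = e in e | e : t
>
> k ::= B | ⋆  b ::= Bool | Int | α
>
> t ::= b{ν : p} | x:t → t | ∃x:t. t | ∀α:k. t

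The constants are true, false, the numerals 0, 1, 2, …, the connectives ∧, ∨, ¬, ↔, and the comparisons ≤ and =, which are polymorphic over kind B. Monomorphic instances and partial applications of comparisons are further constants, with their usual meanings. Values are constants, variables and abstractions. We write b for b{ν : true}, write id for λx.x, and omit the type arguments of comparisons.

**Erasure.** The erasure ⌊t⌋ drops refinements and existential binders. It is a type of λF, which is System F with these constants and kinds. We use τ, σ, ρ for λF types, and also regard them as trivially refined types.

**Well-formedness.** A type is well formed if its variables are in scope, its predicates have λF type Bool in the erased environment, and its star-kinded variables are refined only by true. Every well-formed type has kind ⋆. It also has kind B if its erasure is Int, Bool or a variable of kind B. All types, predicates and environments below are well formed.

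**Substitution.** The type t[s/α] replaces each α{ν : p} by strengthen(s, p[s/α]). This operation conjoins the predicate to the refinement under the leading existentials of s. A conjunct true is dropped.

### 3.2 Dynamic Semantics

Evaluation is call-by-value. Refinements inside a term's type arguments and annotations affect neither evaluation nor λF typing, so we erase them in values and predicates. By type safety [1] and System F normalization [7], each closed λF-typed term e has a value val(e) of the same type.

For closed τ, let V_τ be the set of closed values of λF type τ. We identify V_Int with ℕ, and write u·w = val(u w) and u·σ = val(u[σ]).

**Observational Equivalence.** For u, w ∈ V_τ, put u ≈ w if g·u = g·w for all g ∈ V_{τ→Bool}. We use two facts.

- **(O1)** On Int and Bool, ≈ is equality.
- **(O2)** If x:σ ⊢_F e : τ and u ≈ w, then val(e[u/x]) ≈ val(e[w/x]).

For (O1), test with equality to a constant. For (O2), turn a test g into the test λx. g e.

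### 3.3 Static Semantics

The typing rules are needed only in §7. The type of a primitive says that its result equals the primitive applied to its arguments. A variable x has its declared type, with ν = x conjoined at base kind. The rules for abstraction, type abstraction, let, annotation and subsumption are the usual ones, as is subtyping for function and polymorphic types. The remaining rules are as follows.

- **T-App.** If e has type x:s → t and e′ has type s, then e e′ has type ∃x:s. t.
- **T-TApp.** If e has type ∀α:k. t and s has kind k, then e[s] has type t[s/α].
- **S-Witn.** If a value v has type s and t′ ≼ t[v/x], then t′ ≼ ∃x:s. t.
- **S-Bind.** If t ≼ t′ under x:s and x is not free in t′, then ∃x:s. t ≼ t′.
- **S-Base.** If Γ, ν:b ⊢ p ⇒ q, then b{ν : p} ≼ b{ν : q} in Γ.

The relation Γ ⊢ p ⇒ q is a parameter, called the *oracle*. We call an oracle *sound* if every closed term of type b{ν : p} evaluates to a constant satisfying p.

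## 4 Denotational Semantics

### 4.1 The Equations

The equations are not displayed in [1]. We take the standard monomorphic clauses and add (∗).

**Definition 4.1 (Solution).** A *solution* assigns to each closed type t a set D(t) ⊆ V_⌊t⌋ such that, for all u of the appropriate λF type:

| Membership | Condition |
|---|---|
| u ∈ D(b{ν : p}) | val(p[u/ν]) = true |
| u ∈ D(x:s → t) | u·w ∈ D(t[w/x]) for all w ∈ D(s) |
| u ∈ D(∃x:s. t) | u ∈ D(t[w/x]) for some w ∈ D(s) |
| u ∈ D(∀α:k. t) | u·⌊s⌋ ∈ D(t[s/α]) for all closed s of kind k |

Each row is an equivalence. The solution is *extensional* if every D(t) is closed under ≈. We put M_D = {D(s) : ⌊s⌋ = Int}.

### 4.2 Candidates

A *candidate* is a set A ⊆ V_τ together with its *carrier* τ. It has kind ⋆, and also kind B if τ is Int or Bool. It is *extensional* if it is closed under ≈. A *universe* 𝒞 is a set of candidates, and M_𝒞 is the set of its members with carrier Int.

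A *valuation* η for Γ maps each α:k to a candidate of kind k, and each x:t to a member of V_{η⌊t⌋}. On λF types and terms, η substitutes carriers and values. A valuation need not respect refinements. It is *in* 𝒞 if its candidates are. Universes and valuations are extensional if their candidates are.

Put η(Int) = V_Int and η(Bool) = V_Bool. Structural recursion defines a candidate ⟦t⟧^𝒞 η with carrier η⌊t⌋:

| Membership | Condition |
|---|---|
| u ∈ ⟦b{ν : p}⟧η | u ∈ η(b) and val((ηp)[u/ν]) = true |
| u ∈ ⟦x:s → t⟧η | u·w ∈ ⟦t⟧η[x↦w] for all w ∈ ⟦s⟧η |
| u ∈ ⟦∃x:s. t⟧η | u ∈ ⟦t⟧η[x↦w] for some w ∈ ⟦s⟧η |
| u ∈ ⟦∀α:k. t⟧η | u·τ ∈ ⟦t⟧η[α↦A] for all A ∈ 𝒞 of kind k, where τ is the carrier of A |

Let Den(𝒞) = {⟦s⟧^𝒞 : s closed}. Call 𝒞 *Henkin* if ⟦t⟧η ∈ 𝒞 for every t and every η in 𝒞.

**Lemma 4.2 (Substitution).** In every universe:

1. ⟦t[v/x]⟧η = ⟦t⟧η[x↦ηv] for values v of the λF type of x.
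2. ⟦t[s/α]⟧η = ⟦t⟧η[α↦⟦s⟧η] for s of the kind of α.
3. If the universe and η are extensional, so is ⟦t⟧η.

*Proof.* Each part is an induction on t. The only unusual case is α{ν : p} in part 2. It follows from

> ⟦strengthen(s, q)⟧η = {u ∈ ⟦s⟧η : val((ηq)[u/ν]) = true}. (4.1)

If q is true, this is trivial. Otherwise s has base kind, and (4.1) follows by induction on its leading existentials. Part 3 uses (O1) and (O2) for base types, (O2) for the two kinds of application, and the fact that unions preserve closure under ≈. ∎

**Lemma 4.3 (Solutions as Universes).**

1. If Den(𝒞) = 𝒞, then ⟦·⟧^𝒞 is a solution.
2. If D is a solution, then 𝒞_D = {D(s) : s closed} is Henkin, and D = ⟦·⟧^{𝒞_D}.

*Proof.* In part 1, the members of 𝒞 of kind k are exactly the denotations of closed types of kind k. Lemma 4.2 therefore turns the second table into the first.

For part 2, let θ substitute closed types and closed values, of the right kinds and λF types, for the variables of t. Put η_θ(α) = D(θα) and η_θ(x) = θx. We claim that

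> D(θt) = ⟦t⟧^{𝒞_D} η_θ. (4.2)

Induct on t, for all θ at once. At each binder, the equation for D extends θ just as the clause for ⟦·⟧ extends η_θ. For α{ν : p} we need (4.1) with D in place of ⟦·⟧ and s closed. This follows from the first and third equations, by induction on the number of leading existentials of s.

Every valuation in 𝒞_D has the form η_θ, so (4.2) gives both assertions. ∎

### 4.3 Models of Arithmetic

An *ω-model* of Z₂ is a family M ⊆ 𝒫(ℕ) that contains every set definable with parameters in the two-sorted structure (ℕ, M, +, ×, ≤, ∈). It is *pointwise definable* if each member has the form {n : M ⊨ φ(n)} with φ parameter-free.

Fix a Gödel numbering ⌜·⌝ and write ⌜A⌝ = {⌜u⌝ : u ∈ A}. Let 𝒞(M) be the universe of extensional candidates A with ⌜A⌝ ∈ M. Let G_M be ⟦·⟧^{𝒞(M)} on closed types.

**Lemma 4.4 (Internal Semantics).** For each t there is a formula of second-order arithmetic that defines ⌜⟦t⟧^{𝒞(M)} η⌝ over M from the codes of η, for every ω-model M of Z₂ and every η in 𝒞(M). Hence 𝒞(M) is an extensional Henkin universe, and M_{𝒞(M)} = M.

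*Proof.* Evaluation, λF typing and ≈ are arithmetical. The first three clauses for ⟦·⟧ add only number quantifiers. The fourth also adds a set quantifier, restricted arithmetically to codes of extensional candidates. The formula is thus built by recursion on t. Comprehension in M and Lemma 4.2(3) give the Henkin property. Finally, a set A ⊆ ℕ lies in M exactly when ⌜A⌝ does. ∎

## 5 λF Parametricity

The arguments of this section are standard [16, 17, 18, 22]. We give them because §6.2 needs parametricity for a restricted family of relations.

**Relations.** A *relation* is a set E ⊆ V_τ × V_τ′, given with its two carriers, that is closed under ≈ in each coordinate. All relations have kind ⋆. The equalities on Int and Bool also have kind B.

Let ℛ be a family of relations containing these two equalities. Let ξ assign a relation of the right kind to each type variable. Define L_ρ^ξ between closed values of the left and right instances of ρ:

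- L_Int and L_Bool are equality, and L_α^ξ = ξ(α).
- (u, u′) ∈ L_{σ→ρ}^ξ iff (u·w, u′·w′) ∈ L_ρ^ξ for all (w, w′) ∈ L_σ^ξ.
- (u, u′) ∈ L_{∀α:k.ρ}^ξ iff (u·τ, u′·τ′) ∈ L_ρ^{ξ[α↦E]} for all E ∈ ℛ of kind k, where τ and τ′ are the carriers of E.

Induction on ρ, using (O2), shows that L_ρ^ξ is a relation. Another induction gives

> L_{ρ[σ/α]}^ξ = L_ρ^{ξ[α↦E]}, where E = L_σ^ξ. (5.1)

Call ℛ *stable* if L_ρ^ξ ∈ ℛ whenever ξ takes values in ℛ.

**Lemma 5.1 (Parametricity).** Let ℛ be stable.

1. Let Γ ⊢_F e : ρ, and let ξ take values in ℛ. Close e once with the left carriers and once with the right carriers, using L-related values for its term variables. The two results have L_ρ^ξ-related values.
2. For closed τ, L_τ is ≈.

*Proof.* For part 1, induct on the typing derivation. Variables are related by assumption. For abstractions and let, extend the substitutions with a related pair. For type abstractions, extend ξ. Applications follow from the function clause, and annotations do not change values.

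For a type application at σ, instantiate the quantifier with L_σ^ξ and use (5.1). This relation lies in ℛ by stability, and it has kind B if σ does. Finally, each constant is first-order after at most one instantiation at kind B, so it maps equal arguments to equal results.

For part 2, L_τ is reflexive by part 1 and is closed under ≈, so it contains ≈. Conversely, let (u, w) ∈ L_τ. Every test g is related to itself, so g·u = g·w. ∎

From now on, except in §6.2, ℛ is the family of all relations.

**Lemma 5.2 (Extensionality).** At a function type, u ≈ u′ if u·w ≈ u′·w for all w. At ∀α:k.ρ, u ≈ u′ if u·σ ≈ u′·σ for all closed σ of kind k.

*Proof.* Unfold (u, u) ∈ L by one step, and replace each right-hand result by the equivalent result of u′. This gives (u, u′) ∈ L. ∎

**Isomorphisms.** An *isomorphism* from τ to τ′ is a pair i ∈ V_{τ→τ′}, j ∈ V_{τ′→τ} with j·(i·a) ≈ a and i·(j·a′) ≈ a′ for all a, a′. Its *graph* is the relation {(a, a′) : i·a ≈ a′}. Extensional candidates A and A′ are *isomorphic* if some isomorphism of their carriers satisfies a ∈ A ⇔ i·a ∈ A′.

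For closed τ, put

> 𝟙 = ∀γ:⋆. γ → γ  • = Λγ:⋆. id
>
> τ° = ∀β:⋆. (τ → β) → 𝟙 → β
>
> in = λa. Λβ:⋆. λh. λo. h a  out = λz. z[τ] id •

**Lemma 5.3 (Padding).** For all z ∈ V_{τ°}, h ∈ V_{τ→σ} and o ∈ V_𝟙,

> z·σ·h·o ≈ h·(out·z). (5.2)

The pair (in, out) is an isomorphism from τ to τ°.

*Proof.* Let C be the ≈-class of any w ∈ V_ρ. Applying (o, o) ∈ L_𝟙 to the relation C × C gives o·ρ·w ≈ w. Hence o ≈ • by Lemma 5.2.

Now apply (z, z) ∈ L_{τ°} to the relation E = {(a, b) : h·a ≈ b}. The pairs (id, h) and (•, o) are related at their types. So (out·z, z·σ·h·o) ∈ E, which is (5.2).

Evaluation gives out·(in·a) = a. Equation (5.2) and Lemma 5.2 give in·(out·z) ≈ z. ∎

**Lemma 5.4 (Totality).** Let ξ map α:⋆ to the graph E of an isomorphism (i, j) from τ to τ′, and map every other variable to ≈ on some carrier. Then each value of the left instance of ρ is L_ρ^ξ-related to a value of the right instance, and conversely.

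*Proof.* By (5.1) and Lemma 5.1(2), we may assume that only α is free in ρ. In a context with m : τ → α and m′ : α → τ, define up_ρ : ρ[τ/α] → ρ and dn_ρ : ρ → ρ[τ/α] by

> up_α = m, dn_α = m′, and up_b = dn_b = id for b ≠ α,
>
> up_{σ→ρ} = λf. λx. up_ρ (f (dn_σ x)),
>
> up_{∀β:k.ρ} = λf. Λβ:k. up_ρ (f[β]).

The remaining clauses for dn exchange up and dn. When α is τ and m = m′ = id, both maps send each w to a value equivalent to w. This follows from Lemma 5.2 by induction on ρ, for all closed instances of the other variables.

Given w ∈ V_{ρ[τ/α]}, apply Lemma 5.1(1) to the term up_ρ w. Substitute (τ, id, id) for (α, m, m′) on the left and (τ′, i, j) on the right. These are related: a ≈ b implies (a, i·b) ∈ E, and (a, a′) ∈ E implies a ≈ j·a′. The left result is equivalent to w, so w is related to the right result.

For the converse, use the inverse isomorphism, whose graph is the converse of E. ∎

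## 6 λRF Classification

**Theorem 6.1 (Classification).**

1. For every solution D, the family M_D is an ω-model of Z₂.
2. The maps D ↦ M_D and M ↦ G_M are inverse bijections between the extensional solutions and the pointwise definable ω-models of Z₂.

We prove the supporting lemmas in turn and assemble them in §6.5.

### 6.1 Types as Formulas

Fix a Henkin universe 𝒞, and consider valuations in 𝒞. A type P *holds* under η if ⟦P⟧η is nonempty.

Write t⟨e/x⟩ for the result of replacing each predicate p that mentions x by let x = e in p. Then ⟦t⟨e/x⟩⟧η = ⟦t⟧η[x↦val(ηe)]. We use this operation whenever we pass a term as an argument to a type. Define

> [p] = Bool{ν : p}, with ν fresh  ⊥ = [false]
>
> ~P = P → ⊥  P & Q = ∃_:P. Q
>
> Some α:k. P = ~∀α:k. ~P
>
> ∃x::σ. t = ∃d:(⊥ → σ). t⟨d true / x⟩
>
> {n | P} = ∃n:Int. ∃_:P. Int{ν : ν = n}

These have their classical meanings.

- [p] holds exactly when p evaluates to true.
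- If P holds, then ~P is empty. Otherwise ~P contains λx.true.
- The type ∀α:k. ~P contains Λα:k.λx.true if P fails for all members of 𝒞 of kind k, and is empty otherwise.
- The type ⊥ → σ denotes all values of its erasure. Hence ∃x::σ ranges over *all* closed values of the λF type ησ.
- {n | P} denotes the set of n for which P holds.

Disjunction, implication (⊃) and the universal quantifiers (All) are defined by De Morgan duality.

**Lemma 6.2 (Interpretation).** Fix either kind k. Each formula φ of second-order arithmetic has a translation φ†, independent of 𝒞, that holds exactly when M_𝒞 ⊨ φ at the corresponding parameters. If φ is arithmetical, φ† has no type quantifier. Moreover, M_𝒞 is an ω-model of Z₂.

*Proof.* Number quantifiers range over Int. Order and equality are primitive, and the successor relation S is definable from order. Express a + b = c by

> ∃r::(Int → Int → Bool). [r b c] & All i, j:Int. [r i j] ⊃
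>
>   ( ([i = 0] & [j = a]) or ∃i′, j′:Int. [r i′ j′] & S(i′, i) & S(j′, j) ).

By induction on i, any such r accepts only pairs (i, a + i). Conversely, the finite set {(i, a + i) : i ≤ b} is recognized by a Boolean combination of equality tests. To express multiplication, replace j = a by j = 0, and S(j′, j) by j′ + a = j.

Represent a set variable X by a type variable α:k and a term variable f of λF type α → Int. Translate n ∈ X as ∃a:α. [f a = n], and ∃X as Some α:k. ∃f::(α → Int).

The set represented by such a pair is the denotation of {n | ∃a:α. [f a = n]}. It lies in M_𝒞 because 𝒞 is Henkin. Every member of M_𝒞 is represented, by itself and id. Correctness follows by induction on φ.

Finally, the types {n | φ†} witness comprehension. ∎

### 6.2 Naming

**Lemma 6.3 (Naming).** Let 𝒞 be Henkin and τ closed. There is a type Name_τ(n, x), with n:Int and x:τ, that holds exactly when n = ⌜u⌝ for some u ∈ V_τ with u ≈ x.

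*Proof.* We describe the logical relation of §5, with its left coordinate given by Gödel numbers. Say that a type P(n, x), under a valuation of its other variables, *defines* a relation E if it holds exactly on {(⌜u⌝, w) : (u, w) ∈ E}.

*Step 1: one type defines all definable relations.* Put π(σ) = Int → σ → Bool. For variables α:⋆, β:⋆ and f : β → π(α) → Bool, let

> Rel(n, x) = ∃z:β. All g::π(α). [f z g ↔ g n x].

Let ℛ be the family of relations that Rel defines under valuations in 𝒞. Every closed λF type is available as the carrier of α, since its denotation lies in 𝒞.

Suppose that some type P defines a relation E with right carrier τ′. We claim that E ∈ ℛ. Give α the carrier τ′, let f be id, and interpret β as the denotation of

> ∃n:Int. ∃x::τ′. ∃_:P(n, x). (g:π(τ′) → Bool{ν : ν ↔ g n x}).

This candidate lies in 𝒞. The type π(τ′) denotes all of V_{π(τ′)}, since its final result is an unrefined Bool. So the candidate consists of the values that agree on all arguments with λg. g n′ w′, for some (n′, w′) satisfying P.

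Thus Rel(n, w) holds exactly when g·n·w = g·n′·w′ for all g, for some such pair. Tests that ignore one argument show that this implies n = n′ and w ≈ w′, and (O2) gives the converse. As E is closed under ≈, Rel defines E.

*Step 2: the logical relation over ℛ is definable.* We define Name_ρ by recursion on the size of ρ, for ρ whose free variables have kind ⋆. Each free α comes with extra variables m_α:Int, β_α and f_α. The number m_α codes the left carrier, and α itself supplies the right carrier.

By Lemma 6.2 we may use any arithmetical notion. Let Val(n) say that n codes a closed value of the left instance of the type being treated. Let app and tapp be the two evaluated applications, acting on codes.

- Name_Int(n, x) says that n is the code of the numeral x.
- Name_Bool(n, x) is ([x] & [n = ⌜true⌝]) or ([¬x] & [n = ⌜false⌝]).
- Name_α(n, x) is Rel(n, x) for α, β_α and f_α.
- Name_{σ→ρ}(n, x) is Val(n) & All m:Int. All y::σ. Name_σ(m, y) ⊃ Name_ρ(app(n, m), x y).
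- Name_{∀α:B.ρ}(n, x) is the conjunction of Val(n) and Name_{ρ[b/α]}(tapp(n, ⌜b⌝), x[b]) for b = Int, Bool.
- Name_{∀α:⋆.ρ}(n, x) is Val(n) & All m_α, α, β_α, f_α. Ok ⊃ Name_ρ(tapp(n, m_α), x[α]).

In the last clause, f_α ranges over all values of its λF type. The condition Ok says that m_α codes a closed λF type, that Rel holds only of codes of values of that type, and that Rel respects ≈ on those values. Rel respects ≈ on the right automatically, by (O2). So the guarded quantifiers range over exactly ℛ.

The first two clauses and Step 1 put the two equalities in ℛ. Induction, using (5.1) at kind B, now shows that Name_ρ defines L_ρ^ξ computed over ℛ.

*Step 3: parametricity.* By Steps 1 and 2, ℛ is stable. Here free variables of kind B are first substituted away by (5.1). Lemma 5.1(2) then says that L_τ is ≈. ∎

### 6.3 Singletons

For closed τ and a variable a:τ, define

> In_β(e) = ∃y:β. All g::(β → Bool). [g y ↔ g e]
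>
> Sing_τ(a) = ∀β:⋆. h:((∃_:⊥. τ) → β) → (∃_:In_β(h a). 𝟙) → β.

The erasure of Sing_τ(a) is τ°. The type is well formed because β is never refined, and because the application h a needs only a λF typing.

**Lemma 6.4 (Singletons).** In an extensional Henkin universe, Sing_τ(a) denotes {z ∈ V_{τ°} : out·z ≈ a}.

*Proof.* Let β be interpreted by A, with carrier σ. The domain of h is empty, so h ranges over all of V_{τ→σ}. As A is extensional, In_β(h a) holds exactly when h·a ∈ A. Hence z belongs to the denotation exactly when

> h·a ∈ A implies z·σ·h·o ∈ A,

for all A in the universe, all h, and all o ∈ ⟦𝟙⟧.

If out·z ≈ a, then z·σ·h·o ≈ h·a by (5.2), so this condition holds.

Conversely, assume the condition and let g ∈ V_{τ→Bool}. The candidate {g·a} with carrier Bool is denoted by a closed type, so it lies in the universe. Use it as A, with h = g and o = •, which lies in ⟦𝟙⟧. Then (5.2) gives g·(out·z) = g·a. Since g was arbitrary, out·z ≈ a. ∎

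### 6.4 Invariance

**Lemma 6.5 (Invariance).** Work in an extensional universe. Let η be an extensional valuation for the environment of ∀α:⋆. t, and let u be a closed value of the corresponding λF type. If A and A′ are isomorphic extensional candidates with carriers τ and τ′, then

> u·τ ∈ ⟦t⟧η[α↦A] iff u·τ′ ∈ ⟦t⟧η[α↦A′].

*Proof.* Let E be the graph of the isomorphism. Consider extensional valuations η₁ and η₂ that send α to A and A′ respectively, and agree on all other type variables. Let ξ send α to E and each other type variable to ≈ on its carrier. Call η₁ and η₂ *matched* if their values at each term variable are L^ξ-related.

We claim that for matched valuations and (w₁, w₂) ∈ L_⌊s⌋^ξ,

> w₁ ∈ ⟦s⟧η₁ iff w₂ ∈ ⟦s⟧η₂.

We prove this by induction on s. The two directions are symmetric, so assume the left side.

- *Case b{ν : p}.* We have w₂ ∈ η₂(b), by the isomorphism if b = α and by extensionality otherwise. The two instances of p have the same value by Lemma 5.1(1).
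- *Case x:s₁ → s₂.* Let y₂ ∈ ⟦s₁⟧η₂. Lemma 5.4 gives a related y₁, and y₁ ∈ ⟦s₁⟧η₁ by induction. So w₁·y₁ ∈ ⟦s₂⟧η₁[x↦y₁]. The extended valuations are matched and the two results are related. Induction gives w₂·y₂ ∈ ⟦s₂⟧η₂[x↦y₂].
- *Case ∃x:s₁. s₂.* Take a witness y₁ and, by Lemma 5.4, a related y₂. Apply the induction hypothesis to s₁ and then to s₂.
- *Case ∀β:k. s₁.* Given a candidate with carrier σ, assign it to β on both sides. The values w₁·σ and w₂·σ are related when β is assigned ≈ on σ. Apply the induction hypothesis.

By (5.1) and Lemma 5.1(2), the valuations η[α↦A] and η[α↦A′] are matched, and u is related to itself. So (u·τ, u·τ′) ∈ L_⌊t⌋^ξ, and the claim applies. ∎

### 6.5 From Candidates to Types

**Lemma 6.6 (Collapse).** Let 𝒞 be an extensional Henkin universe and M = M_𝒞. Suppose that each member of M is ⟦s⟧^𝒞 for some closed s. Then the universes Den(𝒞), 𝒞 and 𝒞(M) give every closed type the same denotation.

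*Proof.* First, Den(𝒞) ⊆ 𝒞 ⊆ 𝒞(M). The first inclusion is the Henkin property. For the second, let A ∈ 𝒞 have carrier τ. By Lemma 6.3 and extensionality, ⌜A⌝ is the denotation of {n | ∃a:α. Name_τ(n, f a)} at α ↦ A and f ↦ id. So ⌜A⌝ ∈ M.

Second, the three universes have the same candidates of kind B. These are the members of M and the four sets of Booleans.

Third, each A ∈ 𝒞(M) is isomorphic to a member of Den(𝒞). Let τ be its carrier, and choose a closed s with ⟦s⟧^𝒞 = ⌜A⌝. By Lemmas 6.3 and 6.4, the closed type

> ∃a::τ. ∃_:(∃n:s. Name_τ(n, a)). Sing_τ(a)

denotes {z : out·z ∈ A} over 𝒞. This candidate is isomorphic to A by Lemma 5.3.

Now let 𝒟 be Den(𝒞) or 𝒞. We show ⟦t⟧^𝒟 η = ⟦t⟧^{𝒞(M)} η for all extensional η, by induction on t. Only the case ∀α:⋆. t′ needs an argument. By induction, the body may be interpreted over 𝒞(M) on both sides. By Lemma 6.5, each A ∈ 𝒞(M) then imposes the same condition on a value as its isomorphic copy in 𝒟. ∎

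**Proof of Theorem 6.1.** Part 1 follows from Lemmas 4.3(2) and 6.2.

For part 2, let M be a pointwise definable ω-model of Z₂. By Lemma 4.4, 𝒞 = 𝒞(M) is an extensional Henkin universe with M_𝒞 = M. By Lemma 6.2, each member of M is denoted by a closed type {n | φ†}. Put 𝒟 = Den(𝒞). Lemma 6.6 gives ⟦·⟧^𝒟 = G_M on closed types, so Den(𝒟) = 𝒟. By Lemma 4.3(1), G_M is a solution. It is extensional, and the sets of integers it denotes are exactly the members of M.

Conversely, let D be an extensional solution. By Lemma 4.3(2), 𝒞_D satisfies the hypotheses of Lemma 6.6. Hence D = G_{M_D}. By Lemma 4.4, every D(s) is then definable over M_D without parameters. So M_D is pointwise definable. ∎

## 7 Consequences

### 7.1 Soundness

Let D be a solution. A *closing substitution* θ for Γ maps each α:k to a closed type of kind k, and each x:t into D(θt). The oracle I_D accepts Γ ⊢ p ⇒ q if every closing substitution that makes p evaluate to true also makes q evaluate to true.

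**Theorem 7.1 (Soundness).** For every solution D, if ∅ ⊢ e : t under I_D, then val(e) ∈ D(t). In particular, I_D is sound. On well-formed judgments it satisfies the eleven implication axioms of [1, Requirement 2].

*Proof.* Work over 𝒞_D. By (4.2), closing substitutions correspond to the valuations η in 𝒞_D that *satisfy* Γ, meaning that ηx ∈ ⟦t⟧η for each x:t in Γ. Typing erases to λF typing, and subtyping preserves erasures. We prove by mutual induction on derivations that, for all such η:

- Γ ⊢ e : t implies val(ηe) ∈ ⟦t⟧η;
- Γ ⊢ s ≼ t implies ⟦s⟧η ⊆ ⟦t⟧η.

The refinements introduced for primitives and variables compare a constant with itself, so they hold. The rules for abstractions, let, function subtyping, polymorphic subtyping and S-Bind follow by extending η with the bound value or candidate. Annotation and subsumption are immediate. In T-App, the value of the argument witnesses the existential. In T-TApp, ⟦s⟧η lies in 𝒞_D by the Henkin property, and Lemma 4.2(2) applies. S-Witn uses the witness ηv and Lemma 4.2(1). S-Base is the definition of I_D.

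Axioms 1–6 are propositional laws of implication and conjunction, and they hold at each valuation. For narrowing (7), a valuation satisfying the narrower environment satisfies the original one, by soundness of subtyping. For weakening (8), restrict the valuation. For substitution (9, 10), extend it by ηv or ⟦s⟧η, and use soundness of typing, the Henkin property and Lemma 4.2. For strengthening (11), a valuation that satisfies y:b and makes q[y/ν] true satisfies y:b{ν : q}. ∎

### 7.2 Ambiguity

**Theorem 7.2 (Ambiguity).**

1. All solutions agree on types without type quantifiers.
2. Fix either kind k. There are continuum many extensional solutions, any two of which disagree on whether Λα:k.λx.true belongs to some type ∀α:k. t, where t has no type quantifier.
3. If D and D′ are distinct extensional solutions, no sound oracle contains both I_D and I_D′.

We use three classical facts.

- The constructible subsets of ℕ form an ω-model of Z₂, with a well-ordering definable over that model without parameters (Gödel; see [10, Ch. 25]).
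- This model satisfies exactly the true Π¹₁ sentences (Mostowski absoluteness [10, Ch. 25]). The set of those sentences is not hyperarithmetical [19].
- A Σ¹₁ class of sets with a non-hyperarithmetical member has a perfect subset (Harrison; see [19, III.6]).

*Proof.* Part 1 follows from Lemma 4.3(2), because the denotation of such a type does not depend on the universe.

For part 2, let S be the class of Π¹₁ theories of pointwise definable ω-models of Z₂. This class is Σ¹₁. Indeed, membership asserts that there exist a sequence of sets and a satisfaction relation for it, subject to arithmetical conditions.

The definable well-ordering makes the definable members of the constructible model an elementary submodel. That submodel is pointwise definable, and its Π¹₁ theory is the true one. So S has a non-hyperarithmetical member, and therefore has size continuum.

For arithmetical φ(X), consider the type

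> ∀α:k. ~∃f::(α → Int). ~φ†.

By Lemma 6.2, its G_M-denotation contains Λα:k.λx.true exactly when M ⊨ ∀X φ. Choose one model for each member of S and apply Theorem 6.1.

For part 3, a pointwise definable ω-model is determined by its theory. So M_D and M_D′ disagree on a sentence. By Lemma 6.2 there is a closed type P with, say, D(P) empty and D′(P) nonempty.

An environment containing x:P has no closing substitution for D. One containing y:~P has none for D′. An oracle containing both I_D and I_D′ therefore accepts every implication in either environment. S-Base and subsumption give

> ⊢ λx.true : P → ⊥ and ⊢ λy.true : (P → ⊥) → ⊥.

By T-App, S-Bind and subsumption, (λy.true)(λx.true) has type Bool{ν : false}. It evaluates to true. ∎

A definition by well-founded recursion has exactly one solution. So part 2 also shows that no termination measure can turn Definition 4.1 into such a definition.

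### 7.3 Strength

Code a solution by the set {(⌜t⌝, ⌜u⌝) : u ∈ D(t)}. Being a solution is then an arithmetical property.

**Theorem 7.3 (Strength).** Some ω-model of Z₂ contains no solution, extensional or otherwise. Hence Z₂ with all true arithmetical sentences does not prove that a solution exists, and no solution is hyperarithmetical.

*Proof.* We use Friedman's ω-model incompleteness theorem [21, VIII.5.6]. It says that if a recursive theory T ⊇ ACA₀ has a countable ω-model, then so does T together with "there is no countable coded ω-model of T". Let N be such a model for T = Z₂.

Suppose that a solution D lies in N. Then N contains an enumeration of M_D, which is an ω-model of Z₂ by Theorem 6.1(1). By arithmetical transfinite recursion, N also contains its satisfaction relation. So N recognizes it as a coded ω-model of Z₂, a contradiction.

Arithmetical properties are absolute for ω-models. Thus N satisfies every true arithmetical sentence, and also the statement that no solution exists. Finally, every ω-model of Z₂ contains all hyperarithmetical sets [21, §VIII.4]. ∎

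### 7.4 Independence

Let G = G_{𝒫(ℕ)}. This is the Girard-style semantics in which type variables range over all extensional candidates. A set, or class of sets, is *analytical* if it is definable without parameters in the full model 𝒫(ℕ).

**Theorem 7.4 (Independence).** G is a solution if and only if every nonempty analytical class of subsets of ℕ has an analytical member. If ZFC is consistent, it neither proves nor refutes that G is a solution.

*Proof.* Suppose that G is a solution. By Theorem 6.1, G = G_M for a pointwise definable M. Lemma 6.2, applied to 𝒞(M) and to 𝒞(𝒫(ℕ)), shows that M satisfies exactly the true sentences.

Let ∃X ψ(X) be a true sentence. It has a witness in M, defined over M by some formula χ. The sentence "ψ holds of {n : χ(n)}" holds in M, so it is true. Thus ψ has an analytical witness.

Conversely, assume that every nonempty analytical class has an analytical member. Analytical parameters can be replaced by their definitions. So by the Tarski–Vaught test, the analytical sets form an elementary submodel M of 𝒫(ℕ). This M is a pointwise definable ω-model of Z₂. By Lemma 4.4, G_M(t) and G(t) are defined by the same formula, so they are equal. Theorem 6.1 shows that G is a solution.

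If V = L, the least member of an analytical class under Gödel's well-ordering is analytical. Now add one Cohen real to L. In the extension, the non-constructible sets form a nonempty analytical class. By homogeneity of the forcing, every analytical set of integers there is constructible ([4]; see also [10]). So this class has no analytical member. ∎

## 8 Related Work

**Hybrid and Contract Systems.** Flanagan [6] explains implication through closing substitutions. Knowles and Flanagan [12] ground these in a denotation defined by recursion on monomorphic types. The existential application rule is also theirs [11]. Sekiyama, Igarashi and Greenberg [20] treat polymorphic contracts without semantic subtyping. Our singleton types extend the selfification of Ou et al. [14] to an isomorphic copy of every λF type.

**Mechanizations of λRF.** Our starting point is the discussion of implication in [1, §4.4]. The conference version [2] adds a Coq development. Our understanding is that it includes a denotational oracle, whose recursion is made well founded by restricting the types used for instantiation. We have not re-examined that development, and our theorems concern only the unrestricted calculus.

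**Models of Polymorphic Refinements.** Hamza, Voirol and Kunčak [9] and Bovel, Kunčak and Odersky [3] interpret type variables as semantic sets of values. Ferrarini, Vazou and Kavvos [5] interpret impredicative quantification as an intersection over partial equivalence relations. These works prove soundness for richer languages than ours, and the induction in Theorem 7.1 is of the same standard kind. They have no need to solve (∗). Theorem 7.4 shows that, for λRF, ZFC does not settle whether the extensional candidate semantics does solve it.

**Substitutional Quantification.** The circularity of (∗) is the usual motivation for Girard's candidates [7], and Pistone [15] discusses its history. Kripke [13] points out that existence and uniqueness of truth conditions are at risk when the substituted expressions may contain the quantifier being explained. For second-order arithmetic itself, we regard the link with models whose sets are all definable as folklore. Hamkins, Linetsky and Reitz [8] study the analogous models of set theory. To our knowledge, the reduction of a polymorphic type system to this situation is new. It requires control of candidates at every higher type, which is the work of Lemmas 6.3, 6.4 and 6.6.

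**Parametricity.** Lemma 5.1 is Reynolds's abstraction theorem [17], in an operational form close to that of Pitts [16]. Lemma 5.3 is the Yoneda isomorphism [22] with an added unit argument. Invariance under isomorphism is a familiar consequence of parametricity [18].

## 9 Conclusions & Future Work

The direct denotation equations for λRF are satisfiable, and every solution justifies semantic subtyping. They do not, however, determine which implications are valid. Choosing an extensional solution amounts to choosing a pointwise definable ω-model of second-order arithmetic. Two questions remain.

**1. Intensional Solutions.** Theorems 6.1(1), 7.1 and 7.3 apply to all solutions, but the bijection covers only the extensional ones. We do not know whether a solution can separate observationally equivalent values.

**2. Other Calculi.** Our construction uses existential types to form unions and to carry preconditions, and it uses termination throughout. We leave open whether the equations remain solvable without existential types, or with general recursion.
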